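# Slowly Growing Bracketing Numbers Do Not Bound Sign Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Haghtalab, Roughgarden and Shetty (2020) control the regret against smoothed adversaries through bracketing numbers, and control bracketing numbers by embedding the hypothesis class as halfspaces. They ask whether the second step has a converse: must a class with slowly growing bracketing numbers have small sign rank? We show that the converse fails at every growth rate that an infinite class can have. We construct a class of infinite sign rank whose $\epsilon$-bracketing number is at most $18/\epsilon$ under every distribution. Every infinite class needs $1/\epsilon$ brackets under some distribution. We also show that, for every $p>1$, the largest sign rank of $N$ hypotheses with bracketing numbers $O(\epsilon^{-p})$ is $N^{\Theta(1-1/p)}$. The closest earlier examples come from point–line incidences and have $p=2$.

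## 1 Introduction

A bracketing approximates each hypothesis from above and from below at every point. This makes it useful for dependent data. Haghtalab, Roughgarden and Shetty [HRS20] bound the regret against adaptive smoothed adversaries in terms of the bracketing number. To apply their bound, they start from the bracketing theorem for halfspaces of Braverman et al. [BKMS19] and extend it by embeddings and by unions and intersections. In particular, a class of sign rank $r$ has $\epsilon$-bracketing number $(r/\epsilon)^{O(r)}$ under every distribution.

How much of the phenomenon of small bracketings do these techniques explain? Appendix D of [HRS20] asks whether slowly growing bracketing numbers force small sign rank. Smoothed learnability has since been characterized by the VC dimension [HRS21], but that result does not compare these two quantities.

**The Question.** A bracketing under a single distribution says nothing about the class on a null set. We therefore assume, as the embedding theorem concludes, that the class has small bracketings under *every* distribution. This only strengthens a counterexample.

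Under this assumption there is a slowest possible growth rate. Any $m$ distinct hypotheses can be told apart on at most $m-1$ points. Taking $m=\lceil1/\epsilon\rceil$ and the uniform distribution on those points shows that every infinite class needs at least $1/\epsilon$ brackets under some distribution. One-dimensional thresholds attain this rate up to a constant. The weakest converse one could hope for is thus that a class with the bracketing numbers of thresholds embeds as halfspaces in some finite dimension.

**Our Results and Contributions.**

- Our main result, Theorem 3.3, refutes this weakest converse. We construct a class with bracketing numbers at most $18/\epsilon$, Littlestone dimension at most two, and infinite sign rank. Bounded Boolean combinations of halfspaces cannot even predict it with a fixed advantage over random guessing, under any finite-dimensional embedding. It therefore lies beyond both techniques of [HRS20] taken together.

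- We determine, up to a constant factor in the exponent, how the largest possible sign rank depends on the growth rate. If $N$ hypotheses have bracketing numbers $O(\epsilon^{-p})$ with $p>1$, their sign rank can be $N^{\Omega(1-1/p)}$ and is always $O(N^{1-1/p})$ (Theorems 4.3 and 4.4). The lower bound is uniform in $p$, so it also covers nearly linear rates. The upper bound is an application of a known argument.

For the largest sign rank of $N$ hypotheses, this gives the following bounds.

| Bracketing numbers | Lower bound | Upper bound |
|---|---|---|
| $O(1/\epsilon)$ | $\Omega(\log^*N)$ | $O(\log N)$ |
| $O(\epsilon^{-1}\ln(e/\epsilon))$ | $(\log N)^{\Omega(1)}$ | $O(\log^2N)$ |
| $O(\epsilon^{-p})$, $p>1$ | $N^{\Omega(1-1/p)}$ | $O(N^{1-1/p})$ |

**Other Related Works.** The closest work is that of Hatami, Hatami, Pires, Tao and Zhao [HHPTZ22]. They use subgraphs of point–line incidence graphs to obtain $N\times N$ matrices with large monochromatic rectangles and sign rank $\tilde\Omega(N^{1/3})$. Planar cuttings give such matrices bracketing numbers $O(\epsilon^{-2})$, so a negative answer at the quadratic rate is implicit in their work. Our contribution is the whole range below that rate, including the endpoint. Appendix A discusses further work and the sources of our techniques.

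## 2 Preliminaries

**Brackets.** Domains are countable, and we identify a hypothesis with its set of positive points. A *bracket* $[A,B]$, for $A\subseteq B$, consists of all $h$ with $A\subseteq h\subseteq B$. Its *width* under a distribution $\mu$ is $\mu(B\setminus A)$. The bracketing number $\mathcal N_{[\,]}(\mathcal H,\mu,\epsilon)$ is the least number of brackets of width at most $\epsilon$ that cover $\mathcal H$. For $0<\epsilon\le1$, write
$$\mathcal N^*(\mathcal H,\epsilon)=\sup_\mu\,\mathcal N_{[\,]}(\mathcal H,\mu,\epsilon).$$

**Sign Rank.** The *sign rank* of a finite class on a finite domain $\mathcal X$ is the least $r$ for which there are vectors $\psi(x),w_h\in\mathbb R^r$ with $\langle w_h,\psi(x)\rangle$ positive for $x\in h$ and negative for $x\notin h$. For an infinite class, it is the supremum over finite restrictions.

An *$(r,k)$-representation* consists of one map $\psi:\mathcal X\to\mathbb R^r$ and a family of functions
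$$f_i(x)=\Phi_i\big(\mathbf 1[\langle w_{i1},\psi(x)\rangle\ge0],\dots,\mathbf 1[\langle w_{ik},\psi(x)\rangle\ge0]\big),$$
where the $\Phi_i$ are arbitrary Boolean functions. Every class obtained from halfspaces by the embeddings and $k$-fold operations of [HRS20] has this form.

**Set Systems.** A *set system* is an indexed family $(F_i)_{i\in I}$ of subsets of $\mathcal X$. An *incidence* is a pair $(x,i)$ with $x\in F_i$. The *density* of a finite system is its number of incidences divided by $|\mathcal X|+|I|$. A *thinning* is a class obtained by choosing one subset $h_i\subseteq F_i$ for each $i$. In a *random thinning* these choices are uniform and independent.

We use two tools, both proved in Appendix B. The first is a version of the standard counting bound for sign rank.

**Lemma 2.1 (Counting).** *Consider a random thinning of a finite system of density $\Lambda$, and let $v=|\mathcal X|+|I|$. Let $1\le r\le\Lambda$, $k\ge1$ and $\gamma>0$. The probability that some $(r,k)$-representation has $f_i(x)=\mathbf 1[x\in h_i]$ on at least a $1/2+\gamma$ fraction of the incidences is at most*
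$$\exp\Big(v\big(kr\ln(16e\Lambda/r)+2^k-2\gamma^2\Lambda\big)\Big).$$
*In particular, if $\Lambda\ge100$, the sign rank is at least $\Lambda/100$ with probability at least $1-e^{-2v}$.*

Our task is therefore to find dense systems all of whose thinnings have small bracketings. The second tool builds the brackets. It lets each hypothesis have one point, its anchor, whose mass is counted once however many hypotheses use it.

**Lemma 2.2 (Grouping).** *Let $\mathcal F$ be a finite class, $Y\subseteq\mathcal X$ and $\delta>0$. Suppose each $h\in\mathcal F$ has an anchor $K_h$ and a remainder $O_h$ with*
$$|K_h|\le1,\qquad K_h\subseteq h\subseteq Y\cup K_h\cup O_h.$$
*Let $W=\mu(\bigcup_hK_h)+\sum_h\mu(O_h)$. Then $\mathcal F$ is covered by at most $1+W/\delta$ brackets of width at most $\mu(Y)+2\delta$.*

## 3 Infinite Sign Rank with Linear Bracketing Numbers

A simple way to obtain density $\Omega(s)$ is to overlay $s$ partitions of the domain that have few blocks in total. Each partition has $O(1/\epsilon)$ brackets on its own, so their union has $O(s/\epsilon)$. We must remove the factor $s$.

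As a first step, we arrange that few blocks meet any given set twice. We do this with random partitions whose block sizes grow doubly exponentially, a construction due to Pyber, Rödl and Szemerédi [PRS95].

**Lemma 3.1.** *Let $s\ge1$ and $n=2^{2^{s+1}}$. There are $s$ partitions of $[n]$, with at most $n$ blocks in total, such that for every $L\subseteq[n]$ at most $5|L|$ blocks contain two or more elements of $L$. Blocks of different partitions are counted separately.*

This controls the number of labelings of a finite set. It gives no way to put blocks of unrelated partitions into a common narrow bracket. For that, we use the partitions to connect disjoint copies of a smaller system, with *a different partition for each point of that system*. The copies then serve as brackets.

**The Construction.** Let $\mathcal X_0$ be one point, with no sets. Given the system on $\mathcal X_{j-1}$, apply Lemma 3.1 with $s=|\mathcal X_{j-1}|$ to obtain partitions $(\mathcal P_y)_{y\in\mathcal X_{j-1}}$ of $[n_j]$. Put
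$$\mathcal X_j=[n_j]\times\mathcal X_{j-1}.$$
Place a copy of the previous system on each $\{a\}\times\mathcal X_{j-1}$. Then add the sets $B\times\{y\}$ for all $y\in\mathcal X_{j-1}$ and $B\in\mathcal P_y$. Our final system is the disjoint union of these systems over $j\ge1$.

The nested copies form a forest whose leaves are the points. Write $X_v$ for the set of points below a node $v$. The sets added at $v$ are its *own sets*. Every internal node has three properties.

- **(P1)** Its own sets partition $X_v$.
- **(P2)** Each own set has at most one point below each child.
- **(P3)** Given any $\ell$ children, at most $5\ell$ own sets meet two or more of them.

Now fix a distribution, and call a node heavy if its points have mass more than $\epsilon$. The sets at the other nodes lie inside disjoint regions of small mass. By (P3), few sets reach two heavy children, so each can have its own bracket. Every remaining set has at most one point in a heavy child, and that point serves as an anchor. The depth of the forest enters none of these counts.

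**Lemma 3.2.** *Every thinning $\mathcal H$ of this system satisfies $\mathcal N^*(\mathcal H,\epsilon)\le18/\epsilon$.*

The density on $\mathcal X_j$ grows linearly with $j$, so a random thinning gives our main result. The proofs for this section are in Appendix C.

**Theorem 3.3 (Linear Bracketing Numbers).** *There is a class $\mathcal H$ of Littlestone dimension at most two, on a countable domain $\mathcal X$, with the following properties.*

1. *$\mathcal N_{[\,]}(\mathcal H,\mu,\epsilon)\le18/\epsilon$ for every distribution $\mu$ and every $0<\epsilon\le1$.*
2. *For all large $N$, some restriction to at most $N$ hypotheses and $N$ points has sign rank $\Omega(\log^*N)$. In particular, $\mathcal H$ has infinite sign rank.*
3. *For all $r,k\ge1$, $\gamma>0$ and $\psi:\mathcal X\to\mathbb R^r$, there are $h\in\mathcal H$ and a distribution on $\mathcal X$ under which every Boolean combination of $k$ halfspaces over $\psi$ disagrees with $h$ with probability more than $1/2-\gamma$.*

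## 4 Sign Rank of Classes with Polynomial Bracketing Numbers

The sign rank in Theorem 3.3 grows very slowly. We now show that it can grow polynomially as soon as the bracketing numbers are allowed an exponent larger than one. The proofs for this section are in Appendix D.

### 4.1 A Construction from Subcubes

The difficulty is that a distribution may concentrate wherever a given family of brackets is useless. We respond by providing many families, one for each coordinate of a cube. To defeat all of them, a distribution must concentrate on a polynomially small part of the domain. We then make the system sparse on every such part.

Fix integers $b\ge80$ and $d\ge d_0$, where $d_0$ is a sufficiently large absolute constant. Set
$$n=bd,\qquad\rho=1/b,\qquad\Delta=e^{d/2000},\qquad L=\binom nd,\qquad P=2^nL\le4^n.$$
The domain $\mathcal X$ consists of the $P$ pairs $x=(y,S)$ with $y\in\{0,1\}^n$, $S\subseteq[n]$ and $|S|=d$. Define
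$$Q_x=\{z\in\{0,1\}^n:z_j=y_j\text{ for all }j\notin S\},\qquad G_z=\{x\in\mathcal X:z\in Q_x\}.$$
Call $A\subseteq\mathcal X$ *small* if $|A|\le e^{-n/100}P$.

Our sets are random subsets of the $G_z$ of size about $\Delta$. Small-set expansion of the cube implies that few of them meet a small set twice.

**Lemma 4.1 (Sparsity on Small Sets).** *There is a system of $P$ sets, each contained in some $G_z$, with density at least $\Delta/4$ and the following property. Every small set $A$ can be ordered so that each of its points belongs to at most $14$ sets that contain an earlier point of $A$.*

Next, fix a distribution and remove its heaviest points. The remaining mass has high entropy, so some coordinate splits it almost evenly. Querying that coordinate of $z$ shrinks the relevant mass by a constant factor. It duplicates only the points whose subcube is free in that coordinate, an $O(\rho)$ fraction. Repeating this step gives the following cover.

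**Lemma 4.2 (Covering up to Small Sets).** *Let $\mu$ be a distribution, let $1/(3P)\le\delta\le1/3$, and put $W_0=(1+4\rho)\delta^{-14\rho}$. There are at most $1+4W_0/\delta$ pairs of sets $R_v\subseteq X_v\subseteq\mathcal X$ such that:*

1. *every $G_z$ is contained in some $X_v$;*
2. *$\mu(R_v)\le\delta$ and $X_v\setminus R_v$ is small, for every $v$;*
3. *$\sum_v\mu(X_v)\le W_0$.*

Inside $X_v\setminus R_v$, the ordering from Lemma 4.1 supplies anchors for Lemma 2.2. This yields the lower bound.

**Theorem 4.3 (Lower Bound).** *There is an absolute constant $c>0$ such that, for every $p>1$ and $N\ge2$, some class $\mathcal H$ of at most $N$ hypotheses on at most $N$ points has $\mathcal N^*(\mathcal H,\epsilon)\le75\epsilon^{-p}$ for all $\epsilon$ and has sign rank at least $cN^{c(1-1/p)}$.*

### 4.2 Tightness

The spanning-tree argument of Alon, Moran and Yehudayoff [AMY16] shows that $1-1/p$ is the right order for the exponent.

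**Theorem 4.4 (Upper Bound, after [AMY16]).** *Suppose $|\mathcal H|=N\ge2$ and $\mathcal N^*(\mathcal H,\epsilon)\le C\epsilon^{-p}$ for all $\epsilon$. Then the sign rank of $\mathcal H$ is $O_{C,p}(N^{1-1/p})$ if $p>1$, and $O_C(\log N)$ if $p=1$.*

The constants in Theorem 4.3 do not depend on $p$, so we may let $p$ tend to one as $N$ grows.

**Corollary 4.5.** *Let $g:[1,\infty)\to[1,\infty)$ be nondecreasing, with $g(t)\le t$ and $u\mapsto\ln g(e^u)$ concave. Consider classes of at most $N$ hypotheses with $\mathcal N^*(\mathcal H,\epsilon)\le75\,g(1/\epsilon)/\epsilon$ for all $\epsilon$. Their largest sign rank lies between $c\,g(N)^{c/2}$ and $O(g(N)\log N)$.*

Thus the largest sign rank is $g(N)^{\Theta(1)}$ whenever $g(N)\ge\ln N$. It is polynomially related to the factor by which the bracketing bound exceeds that of thresholds.

## 5 Conclusions and Open Problems

The embedding theorem of [HRS20] has no converse at any growth rate available to an infinite class. At every exponent above one, the sign rank can be polynomial in the size of the class.

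Two quantitative gaps remain. At the linear rate, we do not know where between $\log^*N$ and $\log N$ the largest sign rank lies. For $p>1$, we determine the exponent only up to an absolute constant, and our constant is small. It would be interesting to know whether the exponent $1-1/p$ can be attained.

## A Additional Related Work

Counting sign patterns to bound sign rank goes back to [AFR85]. Applying the count to subgraphs of a graph without large bicliques is the method of [BES02], [AMY16] and [HHPTZ22]. Bindua et al. [BHKR26] use it to separate VC dimension from approximate sign rank. Lemma 2.1 is a version of this method. What is new here is the two set systems and their bracketing bounds. We treat Boolean combinations explicitly because intersections can greatly increase sign rank [BJ26].

Distribution-free brackets and containers are studied in [BKMS19] and [DGM22]. Biclique-free systems of unbounded density also arise from points and boxes [BCSTT21]. The random partitions in Lemma 3.1 were introduced in [PRS95] to avoid regular subgraphs. Joining many copies of a smaller structure by transversal sets is a familiar device from Tutte's construction of triangle-free graphs with large chromatic number.

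## B Proofs from Section 2

### B.1 Proof of Lemma 2.1

We use Warren's theorem in the following form [War68, Alo95]. Any $M$ real polynomials of degree at most two in $\ell\le M$ variables have at most $(16eM/\ell)^\ell$ sign patterns in $\{-,0,+\}^M$.

There are $\Lambda v$ incidences. The values of a representation on them are determined by the functions $\Phi_i$ and the signs of $k\Lambda v$ quadratic polynomials $\langle w_{ij},\psi(x)\rangle$. These have at most $krv$ variables, and we pad to exactly that number. So representations produce at most
$$(16e\Lambda/r)^{krv}\cdot2^{2^kv}$$
labelings of the incidences. A random thinning labels the incidences by independent fair bits. By Hoeffding's inequality, it agrees with a fixed labeling on at least a $1/2+\gamma$ fraction with probability at most $e^{-2\gamma^2\Lambda v}$. A union bound proves the first claim.

For the second, take $r=\lfloor\Lambda/100\rfloor$, $k=1$ and $\gamma=1/4$. The function $r\ln(16e\Lambda/r)$ is increasing for $r\le\Lambda$, so the coefficient of $v$ is at most $0.084\Lambda+2-0.125\Lambda\le-2$. Outside this event the sign rank exceeds $r$. ∎

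### B.2 Proof of Lemma 2.2

A finite list of numbers in $[0,\delta]$ can be split greedily into *full* groups, with sums in $(\delta,2\delta]$, and at most one leftover group, with sum at most $\delta$. We build brackets in three steps.

1. Give each $h$ with $\mu(O_h)>\delta$ the bracket $[h,h]$.
2. For each anchor $K$, including the empty one, group the remaining hypotheses with that anchor according to the numbers $\mu(O_h)$. Give each full group the bracket $[K,\;Y\cup K\cup\bigcup_hO_h]$. Assign the leftover group the weight $\mu(K)+\sum_h\mu(O_h)$. If this exceeds $\delta$, give that group a bracket of the same form.
3. The uncovered leftover groups have weights at most $\delta$. Group them again according to these weights. Give each resulting group the bracket $[\emptyset,\;Y\cup\bigcup_h(K_h\cup O_h)]$.

All widths are at most $\mu(Y)+2\delta$. Every bracket, except possibly one in the last step, accounts for terms $\mu(O_h)$ and $\mu(K)$ totaling more than $\delta$. No term is used twice, and the terms sum to $W$. ∎

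## C Proofs from Section 3

### C.1 Proof of Lemma 3.1

Let $D_j=2^{2^{j+1}}$ for $j\in[s]$. Then $D_1=16$, $D_{j+1}=D_j^2$ and $D_s=n$. For each $j$, color the elements of $[n]$ independently and uniformly with $n/D_j$ colors. The nonempty color classes form the $j$th partition. There are at most $\sum_jn/D_j\le n$ blocks.

Fix a set $L$ of size $\ell\ge1$ and put $R=n/\ell$. We count the blocks that meet $L$ at least twice, in three ranges.

- The partitions with $D_j\ge R$ have at most $2n/R=2\ell$ blocks altogether.
- At most two partitions have $R^{1/4}<D_j<R$. Each contributes at most $\ell/2$.
- For the partitions with $D_j\le R^{1/4}$, call $(u,j)$ a *collision* if $u\in L$ has the same $j$th color as a smaller element of $L$. These partitions contribute at most the number of collisions.

If the last range is nonempty, then $R\ge2^{16}$. Reveal the colors in order. Given the past, $(u,j)$ is a collision with probability at most $\ell D_j/n=D_j/R$. These bounds sum to at most $2\ell R^{-3/4}$. Hence the probability of at least $2\ell$ collisions is at most
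$$\frac{(2\ell R^{-3/4})^{2\ell}}{(2\ell)!}\le(eR^{-3/4})^{2\ell}.$$
There are at most $(eR)^\ell$ sets of size $\ell$. So one of them has that many collisions with probability at most $(e^3R^{-1/2})^\ell\le12^{-\ell}$. The sum over $\ell$ is less than one. For some outcome, every $L$ therefore has a total count of at most $2\ell+\ell+2\ell$. ∎

### C.2 Proof of Lemma 3.2

Fix $\mu$ and $\epsilon$. Call a node *heavy* if $\mu(X_v)>\epsilon$ and *light* otherwise. The heavy nodes with no heavy child have disjoint point sets, so there are at most $1/\epsilon$ of them. The heavy nodes thus form a finite forest with at most $1/\epsilon$ leaves. If $\ell_v$ is the number of heavy children of $v$, then
$$\sum_{v:\,\ell_v\ge2}\ell_v\le2\sum_{v:\,\ell_v\ge2}(\ell_v-1)\le2/\epsilon.\tag{1}$$
Each hypothesis is chosen inside an own set $F$ of some node $v$. We distinguish three cases.

*Case 1: $v$ is light.* The hypothesis lies inside $X_u$, where $u$ is the highest light ancestor of $v$, possibly $v$ itself. These sets $X_u$ are disjoint and each has mass at most $\epsilon$. Enumerate them and pack them into bins of capacity $\epsilon$, opening a new bin whenever the next set does not fit. Any two consecutive bins have total mass more than $\epsilon$, so there are at most $2/\epsilon+1$ bins. For a bin with union $B$, use the bracket $[\emptyset,B]$.

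*Case 2: $v$ is heavy and $F$ meets at least two heavy children.* By (P3) and (1), there are at most $10/\epsilon$ such hypotheses. Give each its own bracket.

*Case 3: $v$ is heavy and $F$ meets at most one heavy child.* There are finitely many such hypotheses $h$. Let $K_h$ be the part of $h$ below heavy children of $v$, and let $O_h=h\setminus K_h$. By (P2), $|K_h|\le1$.

The remainders are pairwise disjoint. Indeed, if $x\in O_h$, then $v$ is the lowest heavy ancestor of $x$, and by (P1) only one own set of $v$ contains $x$. Lemma 2.2 with $Y=\emptyset$, $\delta=\epsilon/2$ and $W\le2$ gives at most $1+4/\epsilon$ brackets.

All brackets have width at most $\epsilon$, and there are at most $16/\epsilon+2\le18/\epsilon$ of them. ∎

### C.3 Proof of Theorem 3.3

Let $\mathcal H$ be a random thinning of the system. Item 1 holds for every outcome, by Lemma 3.2.

By (P1) and (P2), any two sets of the system share at most one point. Two positive points therefore determine a hypothesis. A learner that predicts negatively on new points until it has seen two positives makes at most two mistakes. So the Littlestone dimension is at most two.

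Let $m_j$ be the number of sets on $\mathcal X_j$. Since $m_j\le n_jm_{j-1}+n_j$,
$$\frac{m_j}{|\mathcal X_j|}\le\sum_{i<j}\frac1{|\mathcal X_i|}\le2.$$
Every point of $\mathcal X_j$ lies in exactly $j$ sets. Hence the density on $\mathcal X_j$ is at least $j/3$.

For fixed $r$, $k$ and $\gamma$, the bound in Lemma 2.1 on $\mathcal X_j$ is at most $e^{-|\mathcal X_j|}$ for large $j$. Apply the Borel–Cantelli lemma to both claims of Lemma 2.1, using the countably many triples with rational $\gamma$. We obtain one outcome with the following two properties.

- For all large $j$, the class on $\mathcal X_j$ has sign rank at least $j/300$.
- For every $r,k,\gamma$ and all sufficiently large $j$, no $(r,k)$-representation agrees with the class on a $1/2+\gamma$ fraction of the incidences in $\mathcal X_j$.

The recursion $|\mathcal X_j|=|\mathcal X_{j-1}|\cdot2^{2^{|\mathcal X_{j-1}|+1}}$ gives $\log^*|\mathcal X_j|=O(j)$. Taking the largest $j$ with $2|\mathcal X_j|\le N$ proves item 2.

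Suppose item 3 fails for some $r,k,\gamma,\psi$. Then each $h_i$ has a Boolean combination $f_i$ with error at most $1/2-\gamma$ under the uniform distribution on $F_i$. Together these form a representation with agreement at least $1/2+\gamma$ on every $\mathcal X_j$, a contradiction. ∎

## D Proofs from Section 4

### D.1 Proof of Lemma 4.1

Let $I=\{0,1\}^n\times[L]$. Form a bipartite graph $\Gamma$ by joining each index $(z,a)\in I$ to the points of $G_z$. Both sides have $P$ vertices, and every vertex has degree $D=2^dL$. Call an index *crowded* for $A\subseteq\mathcal X$ if it has more than $\tau D$ neighbors in $A$, where $\tau=\Delta^{-3}$.

**Step 1: A small set $A$ has at most $|A|/\Delta$ crowded indices.** We use the small-set expansion theorem [OD14, Section 9.5]. Let $B\subseteq\{0,1\}^n$ have uniform measure $\beta$. If $z$ is uniform and $z'$ is obtained by resampling each coordinate independently with probability $\rho$, then
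$$\Pr[z,z'\in B]\le\beta^{2/(2-\rho)}\le\beta^{1+\rho/2}.\tag{2}$$

Put $\alpha=|A|/P$ and $f(z)=|A\cap G_z|/D$, so that $\mathbb E f=\alpha$. Let $B=\{z:f(z)>\tau\}$. Its measure $\beta$ is at most $\alpha/\tau$, and there are $\beta P$ crowded indices.

Let $\phi(x)=|Q_x\cap B|/2^d$. Then $\mathbb E\phi^2$ is the probability in (2) conditioned on exactly $d$ coordinates being resampled. By Stirling's bounds, that event has probability at least $1/\sqrt{8d}$. Double counting and Cauchy–Schwarz give
$$\tau\beta\le\mathbb E_z[f\mathbf 1_B]=\mathbb E_x[\mathbf 1_A\phi]\le\big(\alpha\sqrt{8d}\,\beta^{1+\rho/2}\big)^{1/2}.$$
Since $A$ is small, $\alpha^{\rho/2}\le e^{-d/200}=\Delta^{-10}$. Therefore, for $d\ge d_0$,
$$\beta\le\alpha\sqrt{8d}\,\tau^{-2}(\alpha/\tau)^{\rho/2}\le\alpha\sqrt{8d}\,\Delta^{7}\Delta^{-10}\le\alpha/\Delta.$$

**Step 2: Sampling.** Keep each edge of $\Gamma$ independently with probability $\Delta/D$. Call the resulting graph $\Gamma'$, and let $F'_i$ be the neighborhood of $i$ in it. For a small set $A$, define
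$$Z'(A)=\sum_{i\text{ not crowded for }A}(|F'_i\cap A|-1)_+.$$
The variables $Y_i=|F_i'\cap A|$ in this sum are independent binomials. Their means satisfy $m_i\le\Delta^{-2}$ and $\sum_im_i\le\Delta|A|$. We have
$$\mathbb E\,\Delta^{(Y_i-1)_+}\le1+\sum_{j\ge2}\frac{\Delta^{j-1}m_i^j}{j!}\le1+\Delta m_i^2\le e^{m_i/\Delta}.$$
Markov's inequality yields
$$\Pr\big[Z'(A)>3|A|\big]\le(e\Delta^{-3})^{|A|}.\tag{3}$$

Call a point *bad* if it belongs to a subtree of $\Gamma'$ such that the set $A$ of points of the subtree is small, the subtree has at most $2|A|$ edges, and $Z'(A)>5|A|$.

A given point lies in at most $(4D)^t$ subtrees of $\Gamma$ with $t$ edges, and each survives with probability $(\Delta/D)^t$. Fix such a subtree, with a small point set $A$ of size $\ell$ and with $t\le2\ell$. Adding one edge increases $Z'(A)$ by at most one. So $Z'(A)>5\ell$ requires the edges outside the subtree to give a value above $3\ell$ on their own. That event is independent of the survival of the subtree, and its probability is bounded by (3). Consequently, for $d\ge d_0$,
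$$\Pr[x\text{ is bad}]\le\sum_{\ell\ge1}2(4\Delta)^{2\ell}(e\Delta^{-3})^\ell\le100/\Delta.$$

**Step 3: Deletion.** Delete all edges at bad points, and all edges at indices whose degree in $\Gamma'$ exceeds $2\Delta$. An index has such a degree with probability at most $1/\Delta$, by Chebyshev's inequality. Every degree in $\Gamma'$ has second moment at most $2\Delta^2$. By Cauchy–Schwarz, the expected number of deleted edges is $O(P\sqrt\Delta)$, while $\Gamma'$ has $P\Delta$ edges in expectation.

Fix an outcome in which at least $P\Delta/2$ edges remain, and let $F_i$ be the final neighborhoods. This system has density at least $\Delta/4$.

**Step 4: The ordering.** We claim that every small set $A$ satisfies
$$\sum_i(|F_i\cap A|-1)_+\le7|A|.\tag{4}$$
Both sides are additive over the components of the final graph induced on $A\cup I$. We may therefore assume that $A$ is the point set of one component and that $|A|\ge2$. Its points have edges, so none is bad.

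Take a minimal subtree of this component that contains $A$. Each of its indices has degree at least two in the subtree, so it has at most $2|A|-2$ edges. Since its points are not bad, $Z'(A)\le5|A|$. By Step 1, the crowded indices contribute at most $2\Delta\cdot|A|/\Delta$. This proves (4).

By (4), the sets that meet $A$ at least twice have at most $14|A|$ incidences with $A$. Some point of $A$ lies in at most $14$ of them. Put that point last, and order the rest of $A$ recursively. ∎

### D.2 Proof of Lemma 4.2

We build a decision tree that queries coordinates of $z$. Each node $v$ carries sets $R_v\subseteq X_v$, both equal to $\mathcal X$ at the root. A node is a leaf if $\mu(R_v)\le\delta$. Put $M=e^{-n/100}P/(5n)$.

At any other node, obtain $R'$ from $R_v$ by removing the points of mass greater than $\mu(R_v)/M$. Fewer than $M$ points are removed. For a coordinate $j$ and a bit $a$, let
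$$E_{j,a}=\{(y,S):j\in S\text{ or }y_j=a\}.$$
We claim that some $j$ satisfies both
$$\mu(X_v\cap E_{j,0})+\mu(X_v\cap E_{j,1})\le(1+4\rho)\mu(X_v)\tag{5}$$
and
$$\mu(R'\cap E_{j,a})\le\tfrac34\mu(R_v)\qquad\text{for }a=0,1.\tag{6}$$

Every $S$ has size $\rho n$, so by Markov's inequality (5) fails for fewer than $n/4$ coordinates. If $\mu(R')\le\frac34\mu(R_v)$, then (6) always holds and the claim follows.

Otherwise, let $\lambda$ be $\mu$ conditioned on $R'$. Its atoms have mass at most $2/M$, so each value of $y$ has probability at most $2L/M$. Let $H$ denote entropy under $\lambda$, in nats. For $d\ge d_0$,
$$\sum_jH(y_j)\ge H(y)\ge\ln\frac M{2L}=n\ln2-\frac n{100}-\ln(10n)\ge n\ln2-\frac n{50}.$$
Pinsker's inequality gives $\sum_j(\lambda(y_j=1)-\frac12)^2\le n/100$. Hence fewer than $n/4$ coordinates have $|\lambda(y_j=1)-\frac12|>\frac15$. Also, fewer than $n/4$ have $\lambda(j\in S)>4\rho$. Some coordinate avoids all three exceptional sets. It satisfies (5), and
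$$\lambda(E_{j,a})\le\tfrac12+\tfrac15+4\rho\le\tfrac34,$$
which gives (6).

Query this coordinate. Give the child for the answer $a$ the sets $X_v\cap E_{j,a}$ and $R'\cap E_{j,a}$. By (6), the depth $t$ of the tree satisfies
$$t\le\lceil\log_{4/3}(1/\delta)\rceil\le\lceil\log_{4/3}(3\cdot4^n)\rceil\le5n.$$
We take the pairs at the leaves.

Since $G_z\subseteq E_{j,z_j}$ for every $j$, the leaf $v$ reached by $z$ has $G_z\subseteq X_v$. This is item 1. The set $X_v\setminus R_v$ consists of points removed along the path to $v$, so it has at most $5nM$ points and is small. This is item 2. By (5) and $4/\ln(4/3)<14$, the leaves satisfy
$$\sum_v\mu(X_v)\le(1+4\rho)^t\le W_0.$$
This is item 3.

It remains to count the leaves. Each $X_v$ is the union of the corresponding sets of its children, so $\sum_v\mu(X_v)\le W_0$ over any antichain of nodes. For $i\ge0$, the nodes with
$$\delta(4/3)^i<\mu(R_v)\le\delta(4/3)^{i+1}$$
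form an antichain, by (6). There are thus at most $(3/4)^iW_0/\delta$ of them. Summing over $i$ gives at most $4W_0/\delta$ internal nodes, and hence at most $1+4W_0/\delta$ leaves. ∎

### D.3 Proof of Theorem 4.3

By Lemma 2.1, the system of Lemma 4.1 has a thinning $\mathcal H$ of sign rank at least $\Delta/400$. We first show that
$$\mathcal N^*(\mathcal H,\epsilon)\le75\epsilon^{-1-14\rho}.\tag{7}$$
If $\epsilon<1/P$, give every hypothesis its own bracket. Otherwise fix $\mu$, apply Lemma 4.2 with $\delta=\epsilon/3$, and assign each hypothesis to a set $X_v$ that contains it.

Order the small set $A_v=X_v\setminus R_v$ as in Lemma 4.1. For a hypothesis $h$ assigned to $v$, let $K_h$ consist of the first point of $h\cap A_v$, if there is one. Let $O_h$ consist of the other points of $h\cap A_v$. Each point lies in at most $14$ of these remainders. So Lemma 2.2 applies with $Y=R_v$ and $W\le15\mu(X_v)$, and gives brackets of width at most $3\delta=\epsilon$. Their total number is at most
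$$\sum_v\Big(1+\frac{15\mu(X_v)}\delta\Big)\le1+\frac{19W_0}\delta=1+\frac{57W_0}\epsilon.$$
Since $\rho\le1/80$, we have $W_0\le1.28\,\epsilon^{-14\rho}$. This proves (7).

Given $p$ and $N$, choose
$$b=\max\Big\{80,\Big\lceil\frac{14}{p-1}\Big\rceil\Big\}\le\frac{80}{1-1/p},\qquad d=\Big\lfloor\frac{\log_4N}b\Big\rfloor.$$
If $d<d_0$, then $N^{1-1/p}\le4^{80d_0}$, and a single hypothesis suffices when $c$ is small enough. Otherwise $P\le N$, the bound (7) is at most $75\epsilon^{-p}$, and the sign rank is at least
$$\frac{e^{d/2000}}{400}\ge\frac1{401}N^{1/(2000\,b\ln4)}\ge cN^{c(1-1/p)}.\qquad∎$$

### D.4 Proof of Theorem 4.4

We use the reweighting argument of [CW89], followed by the polynomial embedding used in [AFR85, AMY16].

If $\mathcal H$ shatters $m$ points, the uniform distribution on them gives $2^m\le C(2m)^p$. So the VC dimension is at most some $V=V(C,p)$, and the dual VC dimension is less than $2^{V+1}$. Identify points that belong to the same hypotheses. By the Sauer–Shelah lemma, the number $P$ of remaining points satisfies $\log P=O_{C,p}(\log N)$.

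Under any distribution, any $j$ hypotheses include two that disagree on mass at most $\epsilon_j=(2C/j)^{1/p}$. This is trivial if $\epsilon_j>1$. Otherwise there are fewer than $j$ brackets of that width, so two hypotheses share one.

Give every point weight one. For $j=N,\dots,2$, choose such a pair among the $j$ remaining hypotheses, using the normalized weights as the distribution. Join the pair by an edge, double the weights of the points on which they disagree, and discard one of the two. The edges form a spanning tree, and the final total weight is at most $P\exp(\sum_j\epsilon_j)$. Hence each point separates the endpoints of at most $\log_2P+\sum_j\epsilon_j/\ln2$ edges.

List the hypotheses in depth-first order. Along this list, the label of each point changes at most twice that many times. The labels of a point are therefore the signs, at $1,\dots,N$, of a real polynomial whose degree is at most this number of changes. Represent each point by its coefficient vector and the $i$th hypothesis by $(1,i,i^2,\dots)$. The sign rank is then at most
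$$1+2\log_2P+3\sum_{j=2}^N\epsilon_j.\tag{8}$$
Evaluating the sum proves both bounds. ∎

### D.5 Proof of Corollary 4.5

The lower bound is trivial if $g(N)=1$. Otherwise apply Theorem 4.3 with $p=1+\ln g(N)/\ln N\le2$. Concavity gives $t^{p-1}\le g(t)$ for $1\le t\le N$, so the required bracketing bound holds for $\epsilon\ge1/N$. For smaller $\epsilon$, give every hypothesis its own bracket. The sign rank is at least $cN^{c(p-1)/2}=c\,g(N)^{c/2}$.

For the upper bound, $g(t)\le t$ implies $\log P=O(\log N)$ as in Appendix D.4. Take $\epsilon_j=150\,g(N)/j$. Whenever $\epsilon_j\le1$, monotonicity of $g$ gives $\mathcal N^*(\mathcal H,\epsilon_j)\le j/2$. The proof of (8) therefore applies with these values, and gives $O(g(N)\log N)$. ∎
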